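# A Constant-Factor Approximation Algorithm for the Minimum Number of Matches Problem with Constant Heat Capacity Flow Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sequential method for heat exchanger network synthesis requires a smallest set of hot–cold stream matches that achieves a given heat recovery. Published performance guarantees for this $\mathcal{NP}$-hard problem grow with the number of temperature intervals, the number of streams, or the heat loads. This paper gives a deterministic polynomial-time algorithm with a constant approximation ratio for the standard model, in which each process stream has a constant heat capacity flow rate and each utility acts in one temperature interval. All heat balances hold exactly, with no additional utility. If each stream consists of at most $r$ pieces of constant flow rate, the ratio is $O(r)$. The algorithm combines (i) a new linear relaxation of the residual heat, (ii) a greedy heat exchange ordered by flow rate, and (iii) expander graphs. The constant is large, and the contribution is theoretical.

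## 1. Introduction

A heat recovery network lowers the utility consumption of a plant by letting hot process streams heat cold ones. The sequential design method first fixes the utility loads, then selects the stream pairs that exchange heat, and finally lays out the exchangers (Floudas et al., 1986). The second step is the *minimum number of matches* problem (Cerda and Westerberg, 1983; Papoulias and Grossmann, 1983). It is strongly $\mathcal{NP}$-hard (Furman and Sahinidis, 2001), and exact solvers struggle with a few dozen streams (Letsios et al., 2018).

Furman and Sahinidis (2004) obtain an $O(k)$ approximation ratio for $k$ temperature intervals and a ratio of 2 for one interval. Letsios et al. (2018) improve the latter to $3/2$. They prove that LP rounding and water filling have ratios $\Omega(n)$ and $\Omega(k)$, where $n$ is the number of hot streams. They also state an $O(\log n+\log(h_{\max}/\epsilon))$ guarantee for a greedy packing heuristic, where $h_{\max}$ is the largest heat load and $\epsilon$ the precision. Letsios et al. (2019) survey the area. For one interval, Chen et al. (2025) reach $6/5+\epsilon$ and exclude some ratio above 1 unless $\mathcal{NP}\subseteq\mathcal{BPP}$. To our knowledge, no constant ratio has been published for an unbounded number of intervals, even when flow rates are constant.

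The single-interval arguments rely on the optimum being proportional to the number of streams. This fails with several intervals. Take $n$ hot streams of flow rate 1 that traverse $n$ intervals, and one cold stream of flow rate $n$ in each interval. Every boundary is a pinch point, so all $n^2$ matches are necessary.

This paper proves a constant ratio for the standard model of Section 2.1, in which process streams have constant heat capacity flow rates. The ratio does not depend on the number of streams, intervals or pinch points, nor on the numerical data. The lower bound is a new linear program. It expresses that heat which the selected matches cannot absorb over a range of temperatures must descend as residual heat.

Section 2 defines the problem. Section 3 states the guarantee and the relaxation. Sections 4–7 develop the rounding algorithm. Sections 8 and 9 discuss the contributions and conclude. The appendices contain the proofs.

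## 2. Minimum Number of Matches with Constant Flow Rates

This section defines the instances and reduces them to a uniform form. Table 1 collects the main notation.

**Table 1: Nomenclature**

| Name | Description |
|---|---|
| $H,\ C,\ N$ | Hot streams, cold streams, total number of streams |
| $k,\ \Delta_t,\ R_t$ | Number of intervals, width of $t$, residual heat exiting $t$ |
| $f_v,\ f(S)$ | Flow rate of stream $v$, total rate of a set $S$ |
| $e,\ \kappa_e,\ y_e$ | Hot–cold pair, its smaller rate, its match variable |
| $\Lambda$ | Fractional cost $\sum_e y_e$ |
| $s_v,\ \gamma_v,\ h_v$ | Level, opening hub and home of $v$ |
| $\ell_{v,g},\ \xi_g$ | Load of $v$ at hub $g$, excess of hub $g$ |
| $L,\ K$ | The constants $2^{15}$ and $2^{17}$ |

### 2.1 Problem Definition

The temperature intervals $1,\dots,k$ are numbered from hottest to coldest. In interval $t$, hot stream $i$ supplies $\sigma_{i,t}\ge0$ and cold stream $j$ demands $\delta_{j,t}\ge0$. A solution transfers all supply and meets all demand, and heat supplied in $t$ may be used only in intervals $t'\ge t$. Any hot stream may serve any cold stream. A pair that exchanges positive heat is a *match*, and $\mathrm{OPT}$ is the minimum number of matches.

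All data are rational. We assume that the instance is feasible, so the residuals
$$R_\tau=\sum_{t\le\tau}\Big(\sum_i\sigma_{i,t}-\sum_j\delta_{j,t}\Big)$$
are nonnegative and $R_k=0$.

Interval $t$ has a width $\Delta_t>0$. A *piece* with rate $f>0$ has heat $f\Delta_t$ in each interval $t$ of a consecutive range, and no heat elsewhere. In an *$r$-piece instance*, every stream is a sum of at most $r$ pieces with disjoint ranges.

In a *standard instance*, each process stream has a constant heat capacity flow rate and each utility has its load in one interval. Standard instances are 2-piece instances: inlet temperatures define the intervals, so a process stream needs a second piece only for the interval containing its outlet. The minimum utility cost LP of Letsios et al. (2018) always has an optimum of this form. Indeed, moving each hot utility to its hottest admissible interval, and each cold utility to its coldest, can only increase the residuals.

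### 2.2 Uniform Instances

An instance is *uniform* if each stream $v$ is one piece with rate $f_v\ge2L$, and $k\le2N+1$.

**Lemma 1.** *An $\alpha$-approximation algorithm for uniform instances yields a $(2r-1)\alpha$-approximation algorithm for $r$-piece instances.*

**Proof:** See Appendix A. ∎

A stream of a uniform instance is *active* in the intervals of its range. We add empty intervals $0$ and $k+1$. *Boundary* $t$ separates $t$ from $t+1$, and a stream *switches* there if it is active in exactly one of the two.

A *window* is a range $W=[t_0,t_1]$ with $1\le t_0<t_1\le k$. Its *inner boundaries* are $t_0,\dots,t_1-1$. A stream *spans* a range if it is active throughout it, and *meets* the range if it is active somewhere in it. The two *sides* are hot and cold. We write $x^+=\max\{x,0\}$. The notation $O(\cdot)$ hides only absolute constants, including $L$ and $K$.

## 3. Performance Guarantees

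### 3.1 Main Result

**Theorem 2.** *There is a deterministic polynomial-time $O(r)$-approximation algorithm for the minimum number of matches problem on $r$-piece instances. In particular, standard instances admit a constant approximation ratio.*

**Proof:** See Appendix E. ∎

Single-interval instances are standard. By the hardness result of Chen et al. (2025, Theorem 7), the constant cannot be brought arbitrarily close to 1 unless $\mathcal{NP}\subseteq\mathcal{BPP}$. From now on the instance is uniform.

### 3.2 Window Relaxation

A *hot cut* of a window $W$ is a pair $P=(S,U)$. Here $S$ is a set of hot streams spanning $W$, and $U$ is a set of cold streams meeting $W$. Put $D(P)=f(S)-f(U)$. Let $\partial P$ contain the pairs $(i,j)$ such that $i\in S$, $j$ meets $W$, and $j\notin U$. *Cold cuts* are defined by exchanging the sides. For $e=(i,j)$, let $\kappa_e=\min\{f_i,f_j\}$.

Variable $F^H_W$ represents the hot flow rate that the matches cannot absorb within $W$, and $F^C_W$ is its cold counterpart. The relaxation (WindowLP) minimizes $\sum_ey_e$ subject to

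$$0\le y_e\le1,\qquad \sum_{e\ni v}y_e\ge1,\qquad 0\le F^H_W,\,F^C_W\le f(H\cup C),\tag{1}$$

$$\sum_{t\le\tau}\Delta_tF^H_{[t,\tau+1]}+\sum_{t>\tau}\Delta_tF^C_{[\tau,t]}\le R_\tau\qquad(1\le\tau<k),\tag{2}$$

$$F^H_W\ \ge\ D(P_0)+\lambda-\sum_{e\in\partial P_0}\kappa_ey_e-\sum_{e\in\partial P}\min\{\kappa_e,\lambda\}\,y_e .\tag{3}$$

Inequality (3) is imposed for every window $W$ and all hot cuts $P_0,P$ of $W$, with $\lambda=(D(P)-D(P_0))^+$. It is also imposed for $F^C_W$ and all cold cuts.

**Theorem 3.** *For a uniform instance, the incidence vector of every feasible set of matches extends to a feasible point of (WindowLP).*

**Proof:** See Appendix A. ∎

**Theorem 4.** *Given a uniform instance and a rational point $(y,F)$ satisfying (1) and (2), a polynomial algorithm finds either a violated inequality (3) or a feasible solution with $O(\sum_ey_e)$ matches. In particular, (WindowLP) has a constant integrality gap.*

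**Proof:** See Appendix E. ∎

### 3.3 Main Components of the Rounding

Fix $(y,F)$ as in Theorem 4 and put $\Lambda=\sum_ey_e$. By (1), both $N$ and $k$ are $O(\Lambda)$.

The algorithm first balances every interval separately. Heat that must change intervals is exchanged with *buffers*. A buffer is an artificial stream with no prescribed rate, which exists during a range of intervals called its *life*. The steps are as follows.

1. Compute a heat exchange between groups of streams of similar rate, which changes little from one interval to the next (Section 4).
2. Realize most of this exchange with expander graphs (Section 5).
3. Group the small leftovers into blocks (Section 6).
4. Add links that remove every remaining imbalance, and replace the buffers by real matches (Section 7).

## 4. Heat Exchange by Flow Rate

This section computes a heat exchange in each interval and bounds its variation across intervals.

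### 4.1 Levels and Ports

The *level* $s_v\ge0$ of stream $v$ is the integer satisfying
$$L2^{s_v}\le f_v<4L2^{s_v}$$
that is even if $v$ is hot and odd if $v$ is cold. The level $s_e$ of a pair is the smaller level of its two streams, so $\kappa_e<4L2^{s_e}$.

There is a *hub* $g$ for each $0\le g\le s_{\max}=\max_vs_v$. It is hot if $g$ is even and cold otherwise. Its *residents* are the streams of level $g$. Its *visitors* are the streams of the other side with level above $g$.

For $0\le g<s_v$, define
$$u_{v,g}=4\sum_{e\ni v:\ s_e\le g}\kappa_ey_e .$$
The *opening hub* $\gamma_v$ is the least $g<s_v$ with $\sum_{g'\le g}u_{v,g'}\ge f_v/4$. If there is none, then $\gamma_v=s_v$.

From hub $\gamma_v$ onwards, $v$ may be used freely. At a hub $g<\gamma_v$ that it visits, $v$ has an integer number $\pi_{v,g}$ of *ports*, each of capacity $3\cdot2^g$. Its *shortfall* there is $u_{v,g}-3\cdot2^g\pi_{v,g}$, which may be negative.

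**Lemma 5.** *We have $\sum_v2^{s_v-\gamma_v}=O(\Lambda)$. One can choose $O(\Lambda)$ ports so that:*

*(a) in every interval, the shortfalls of the active visitors of hub $g$ with $\gamma_v>g$ sum to at most $3\cdot2^g$, and the same holds for those of any one level;*

*(b) the shortfall of $v$ at $g$ is nonpositive if $g\ge2\gamma_v-s_v$;*

*(c) the ports of $v$ have total capacity at most $f_v/2$.*

**Proof:** See Appendix B. ∎

### 4.2 The Sweep

The following procedure runs on the active streams of each interval. We omit the interval index when it is clear.

**Algorithm 1 (Sweep).** Set $\rho_v\leftarrow f_v$ for every stream. For $g=0,\dots,s_{\max}$:

1. For each resident $v$, set $\ell_{v,g}\leftarrow\rho_v$ and $\rho_v\leftarrow0$. Let $X_g$ be the sum of these loads, and set $\xi_g\leftarrow X_g$.
2. Scan the visitors by increasing level, then increasing $\gamma_v$, then index. Visitor $v$ *offers* $\rho_v$ if $\gamma_v\le g$, and $3\cdot2^g\pi_{v,g}$ otherwise. Let $\ell_{v,g}$ be the smaller of its offer and the current $\xi_g$. Subtract $\ell_{v,g}$ from both $\rho_v$ and $\xi_g$.

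All other loads are zero. The final $\xi_g$ is the *excess* of hub $g$. Lemma 5(c) keeps $\rho_v\ge0$, and $\sum_g\ell_{v,g}=f_v$.

The next lemma compares the excess with the fractional solution. It also holds with the sides exchanged.

**Lemma 6.** *Fix an interval, a level $b$ and a set $Q$ of active cold streams. Let $E_b$ be the total excess of the hot hubs $g\le b$. Define*
$$d=\max_{S,U}\Big\{f(S)-f(U)-4\sum_{e\in S\times(Q\setminus U)}\kappa_ey_e\Big\},$$
*where $S$ consists of active hot streams of level at most $b$, and $U\subseteq Q$. Then:*

*(a) $E_b\le d+15\cdot2^b$;*

*(b) $E_b\le d+15\cdot2^p$ if $\gamma_v\le p$ for all $v\in Q$ and for all active $v$ with $s_v\le b$.*

**Proof:** See Appendix B. ∎

We pass from one interval to the next through *unit events*. A stream that stops first loses its ports one at a time. Then its initial value $\rho_v$ falls from $f_v$ to 0 in $\lceil f_v/2^{\gamma_v}\rceil$ steps of size at most $2^{\gamma_v}$. A stream that starts undergoes the reverse process.

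The *scale* of a port event is the hub of the port, and the scale of a step is $\gamma_v$. Algorithm 1 is well defined after each event. For a quantity $x$ that depends on the interval, put $\operatorname{Var}x=\sum_{t=0}^k|x(t+1)-x(t)|$.

**Lemma 7.** *There are $O(\Lambda)$ unit events. An event of scale $g$ does not affect hubs below $g$, and changes the excess vector by at most $6\cdot2^g$ in the 1-norm. Moreover,*
$$\sum_g2^{-g}\Big(\operatorname{Var}\xi_g+\sum_v\operatorname{Var}\ell_{v,g}\Big)=O(\Lambda).$$

**Proof:** See Appendix B. ∎

### 4.3 Homes and Pointers

Fix $\theta\in(1/2,3/4]$. The *home* $h_v$ of an active stream is the least $g$ with $\sum_{g'\le g}\ell_{v,g'}\ge\theta f_v$. By Lemma 5(c),
$$\gamma_v\le h_v\le s_v,\qquad \ell_{v,h_v}>0,\qquad \sum_{g\ge h_v}\ell_{v,g}>f_v/4 .\tag{4}$$
A *stay* is a maximal range in which a stream is active with the same home. Its *weight* is $2^{s_v-h_v}$.

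On each side, list the active streams by nonincreasing home, with ties broken by index. Define two kinds of pointers:

- $\operatorname{next}(v)$ is the first stream after $v$ with level at least $s_v$.
- For $g\le p$, $\operatorname{first}(g,p)$ is the first stream with home below $g$ and level at least $p$.

Write $\operatorname{first}(p)=\operatorname{first}(p,p)$. Any later rule that refers to an undefined pointer is skipped.

**Lemma 8.** *One can choose $\theta$ so that:*

*(a) the stays have total weight $O(\Lambda)$;*

*(b) the pointers $\operatorname{first}(g,p)$ change $O(\Lambda)$ times in total, and the changes of $\operatorname{next}(v)$ within stays, each counted with the weight of that stay of $v$, total $O(\Lambda)$;*

*(c) if $h_v<g\le p\le s_v$ and $v$ has positive load at some hub $g'\ge g$, then next pointers lead from $\operatorname{first}(g,p)$ to $v$ through streams of level at least $p$.*

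**Proof:** See Appendix B. ∎

## 5. Slots and Expander Graphs

This section divides the loads of each hub into parts of comparable size and connects these parts by a sparse graph.

### 5.1 Slots

Let $x\ge0$ vanish in intervals $0$ and $k+1$. Its *lazy rounding* $\langle x\rangle$ starts at 0. In each interval it moves to the nearest integer in $[(x-2)^+,x]$.

A *slot* has a scale, an owner and a load, and belongs to the side of its owner. Hub $g$ has three kinds of slots, all of scale $g$.

- **Ordinary slots.** Stream $v$ owns $\langle\ell_{v,g}/2^g\rangle$ slots, which share $\ell_{v,g}$ equally.
- **Spill slots.** A *remnant* is a visitor with $h_v<g$, positive load at $g$, and no ordinary slot at $g$. Let $\Theta_g$ be the total load of the remnants. For $i=1,\dots,\langle\Theta_g/2^{g+1}\rangle$, the stream $\operatorname{first}(g,g+i)$ of the visitor side owns a slot of load $2^{g+1}$. This slot is replaced whenever its owner changes.
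- **Buffer slots.** There are $\langle(\xi_g/2^g-17)^+\rangle$ slots of load $2^g$ on the visitor side. Each is owned by its own *slot buffer*, which lives as long as the slot.

Buffer slots are renewed as follows. At a boundary, let $V_g$ be the sum of

- $f_v$ over the switching streams with $s_v\le g$, and
- $4\kappa_ey_e$ over the pairs with $s_e\le g$ that contain a switching stream.

First adjust the number of buffer slots, deleting the oldest first. Then, for each new multiple of $2^g$ reached by the running sum of $V_g$, replace the oldest buffer slot, if any, by a new one.

In a given interval, a hub is *live* if it has slots on both sides, and *idle* otherwise. We discard the slots of idle hubs. At a live hub, we scale down the loads of the heavier side until the two totals agree. The *main slots* of $v$ are its remaining ordinary slots of scale at least $h_v$.

**Lemma 9.** *The slots are well defined, and $O(\Lambda)$ slots are created in total. In each interval:*

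*(a) on each side of hub $g$, the slot loads total at least $X_g-25\cdot2^g$, and each load lies in $[2^g/26,\ 3\cdot2^g]$;*

*(b) each active stream $v$ has at most $4L2^{s_v-h_v}$ main slots, of total load at least $f_v/8$;*

*(c) if the remnant loads of hub $g$ are concatenated by increasing level, then the $i$-th segment of length $2^{g+1}$ belongs to streams of level at least $g+i$.*

**Proof:** See Appendix C. ∎

### 5.2 Connecting the Slots

**Lemma 10.** *At each live hub one can maintain a bipartite graph of degree $O(1)$ between the hot and cold slots. In every interval, this graph supports a flow that gives each slot exactly its load. Over all hubs and intervals, $O(\Lambda)$ edges are created.*

**Proof:** See Appendix C. ∎

## 6. Small Excesses

The excess of an idle hub may be arbitrarily small, but it must still be exchanged. This section groups such excesses so that few matches serve them. We describe the hot side; the cold side is treated identically.

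### 6.1 Blocks

Define
$$\Psi_b=\sum_{\text{hot }g\le b}\min\{\xi_g,\ 25\cdot2^g\}\ \le\ 50\cdot2^b .$$

We maintain a partition of $\{0,\dots,s_{\max}\}$ into *blocks* of consecutive levels. A block $\{a,\dots,b\}$ has a counter, initially zero, and a *scale* $p\le a$. The scale is the integer for which $64\cdot2^p\le\Psi_b<128\cdot2^p$ when the block is created, or $-\infty$ if $\Psi_b=0$. Initially there is one block.

Each unit event has weight 1. In addition, at every boundary where a stream of a pair $e$ switches, we insert a *pair event* of weight $y_e$ and scale $s_e$. Pair events do not alter the sweep.

**Algorithm 2 (Block update).** After an event of weight $\omega$ and scale $g$:

1. Add $\omega\min\{1,2^{g-p}\}$ to the counter of each block with $b\ge g$.
2. Dissolve each block whose counter has reached $\varepsilon=1/(4L)$. Split its levels into those below $g$ and the rest. Then split off the lowest level of each part. Create a new block for each nonempty set obtained.
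3. While the scale of some block is at most the lowest level of the block just below it, let it absorb that block. The absorbing block keeps its identity, scale and counter.

The *life* of a block is the range of intervals in which it is present. We ignore blocks with an empty life or with scale $-\infty$. The others have three types.

- **Type 1.** Some stream of either side with $p\le\gamma_v\le s_v\le b$ meets the life.
- **Type 2.** The block is not of type 1, and some cold stream with $\gamma_v\ge p$ spans the life. One such stream is the *outlet* of the block.
- **Type 3.** All remaining blocks. Their outlets are buffers, defined in Section 6.2.

**Lemma 11.** *Algorithm 2 maintains $p\le a$ and creates $O(\Lambda)$ blocks. In every interval:*

*(a) each block satisfies $63\cdot2^p\le\Psi_b\le129\cdot2^p$;*

*(b) the scales are distinct, and each integer lies in $[p,b]$ for at most two blocks;*

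*(c) each block of type 1 has a live hub in $[p,b]$.*

**Proof:** See Appendix D. ∎

### 6.2 Block Buffers

**Lemma 12.** *The lives of the type 3 blocks can be partitioned into $O(\Lambda)$ ranges in total, with the following property. Each range of two or more intervals lies in the lives of at least nine type 3 blocks of larger scale.*

**Proof:** See Appendix D. ∎

Each of these ranges is the life of a new cold *block buffer*. During that range, the buffer is the outlet of the block.

## 7. Match Selection

This section specifies which streams and buffers exchange heat, and then eliminates the buffers.

### 7.1 Links

In each interval, each side receives a *fresh buffer* that lives only in that interval. List the slots of each side by increasing scale, with ties broken by order of creation. The *access scales* of a side are all live hubs together with the scales of that side's type 1 blocks.

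The *holders* of a slot are its owner and the following members of its side.

- **(H1)** $\operatorname{next}(v)$ holds the main slots of $v$.
- **(H2)** The owner of a slot holds the $K$ slots before it and the $K$ slots after it.
- **(H3)** For each access scale $p$, $\operatorname{first}(p)$ holds the first $K$ slots of scale at least $p$.
- **(H4)** The fresh buffer holds the last $K$ slots.

Where fewer than $K$ such slots exist, all of them are taken. The *links* of the interval are the following hot–cold pairs.

- **(L1)** For each edge from Lemma 10, all holders of one end are linked to all holders of the other end.
- **(L2)** The fresh buffer of the opposite side is linked to the owners of the last $K$ slots. It is also linked to each $\operatorname{first}(p)$ that finds fewer than $K$ slots in (H3).
- **(L3)** For each hub $g$, the stream $\operatorname{first}(g)$ of the resident side is linked to $\operatorname{first}(g)$ of the visitor side and to $o(g)$. Here $o(g)$ is the active visitor of least index that has $h_v\ge g$ and satisfies $\gamma_v\le g$ or $\pi_{v,g}>0$.
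- **(L4)** For each block of type 2 or 3 with scale $p$, the stream $\operatorname{first}(p)$ of its side is linked to its outlet.

**Lemma 13.** *Over all intervals, there are $O(\Lambda)$ distinct links.*

**Lemma 14.** *In each interval one can compute nonnegative rates on the links such that every active stream $v$ has total rate exactly $f_v$. A slot buffer of scale $g$ has total rate at most $2^g$. The buffer of a block of scale $p$ has total rate at most $129\cdot2^p$.*

**Proofs:** See Appendix E. ∎

### 7.2 Eliminating the Buffers

**Lemma 15.** *For each window $W$ one can compute hot cuts $P_0,P$ with the following property. In every interval of $W$, the cold buffers whose lives contain $W$ have total rate at most the right-hand side of (3). The same holds with the sides exchanged.*

**Proof:** See Appendix E. ∎

A link with rate $x$ in interval $t$ carries heat $x\Delta_t$. For a link between a real stream and a buffer, the heat carried over all intervals is a *package* of the real stream. The package starts and ends with the life of the buffer.

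**Algorithm 3 (Round or cut).**

1. Construct the links and rates. If an inequality from Lemma 15 is violated, return it.
2. Keep the exchanges between real streams, and delete those between two buffers.
3. Sort the hot packages by their end and the cold packages by their start. Repeatedly transfer as much heat as possible from the first unfinished hot package to the first unfinished cold package.

## 8. Discussion of Contributions

Water filling (Furman and Sahinidis, 2004; Letsios et al., 2018) also solves the intervals one by one, but it may pay for new matches in each of them. Here the solution of an interval is stable under changes of the active streams. Its total variation is paid for by the fractional solution. Inequality (2) then accounts for all heat that moves between intervals.

Several tools come from earlier work:

- The truncated coefficients in (3) follow the knapsack-cover idea of Carr et al. (2000).
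- The use of a failed rounding as a separation step appears in that paper and in An et al. (2017).
- Chou et al. (2011) use expanders to serve varying demands with a sparse bipartite graph.
- The scan order in Algorithm 1 resembles the greedy matching rule of Glover (1967).
- The nesting argument for Theorem 3 is of the kind developed by Topkis (1978).

The result has limits. The constant is far too large to certify an industrial design, and the algorithm has not been implemented. Forbidden or weighted matches are not covered. As usual in this problem, the objective counts stream pairs, and one pair may need several physical exchangers. For arbitrary heat loads one must take $r=k$, which recovers only the known $O(k)$ ratio.

## 9. Conclusion

Standard instances of the minimum number of matches problem admit a constant approximation ratio with any number of temperature intervals. Approximating a variable heat capacity by $r$ constant pieces gives a ratio of $O(r)$. It remains open how small the constant can be, and whether inequalities (2) and (3) help exact solvers.

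## References

An, H.-C., M. Singh, O. Svensson. 2017. LP-based algorithms for capacitated facility location. *SIAM J. Comput.* 46.

Carr, R. D., L. K. Fleischer, V. J. Leung, C. A. Phillips. 2000. Strengthening integrality gaps for capacitated network design and covering problems. *Proc. SODA*.

Cerda, J., A. W. Westerberg. 1983. Synthesizing heat exchanger networks having restricted stream/stream matches using transportation problem formulations. *Chem. Eng. Sci.* 38.

Chen, Y., S. Li, Z. Liang. 2025. Complexity and approximation algorithms for fixed charge transportation problems. arXiv:2504.18037.

Chou, M. C., C.-P. Teo, H. Zheng. 2011. Process flexibility revisited: The graph expander and its applications. *Oper. Res.* 59.

Floudas, C. A., A. R. Ciric, I. E. Grossmann. 1986. Automatic synthesis of optimum heat exchanger network configurations. *AIChE J.* 32.

Furman, K. C., N. V. Sahinidis. 2001. Computational complexity of heat exchanger network synthesis. *Comput. Chem. Eng.* 25.

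Furman, K. C., N. V. Sahinidis. 2004. Approximation algorithms for the minimum number of matches problem in heat exchanger network synthesis. *Ind. Eng. Chem. Res.* 43.

Glover, F. 1967. Maximum matching in a convex bipartite graph. *Naval Res. Logist. Quart.* 14.

Grötschel, M., L. Lovász, A. Schrijver. 1988. *Geometric Algorithms and Combinatorial Optimization*. Springer.

Hoory, S., N. Linial, A. Wigderson. 2006. Expander graphs and their applications. *Bull. Amer. Math. Soc.* 43.

Letsios, D., G. Kouyialis, R. Misener. 2018. Heuristics with performance guarantees for the minimum number of matches problem in heat recovery network design. *Comput. Chem. Eng.* 113. arXiv:1709.04688.

Letsios, D., R. Baltean-Lugojan, F. Ceccon, M. Mistry, J. Wiebe, R. Misener. 2019. Approximation algorithms for process systems engineering. arXiv:1909.12328.

Papoulias, S. A., I. E. Grossmann. 1983. A structural optimization approach in process synthesis II: Heat recovery networks. *Comput. Chem. Eng.* 7.

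Topkis, D. M. 1978. Minimizing a submodular function on a lattice. *Oper. Res.* 26.

## Appendix A. Uniform Instances and the Relaxation

**Proof of Lemma 1.** Treat each piece as a separate stream. Consider one match of an optimal original solution. Sort the heat given by its hot stream and the heat received by its cold stream by interval, and pair them in that order. Heat still never ascends, and at most $2r-1$ pairs of pieces are used. Conversely, reuniting the pieces does not increase the number of matches.

Next, merge consecutive intervals with the same active streams, which leaves at most $2N+1$ intervals. A solution clearly survives merging. To undo the merging, spread each exchange within a merged interval over its original intervals in proportion to their widths, with no heat changing interval. Spread each exchange between different merged intervals proportionally at both ends. The matches are unchanged.

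Finally, multiply all rates and divide all widths by a common factor to obtain $f_v\ge2L$. ∎

**Proof of Theorem 3.** Let $M$ be a feasible set of matches. Let $\Gamma_W(S)$ be the set of partners of $S$ in $M$ that meet $W$, and put
$$\varphi_W(S)=f(S)-f(\Gamma_W(S)).$$
Let $F^H_W$ and $F^C_W$ be the maxima of $\varphi_W$ over sets of hot and of cold streams spanning $W$, respectively. Constraints (1) hold.

*Constraints (3).* Consider a hot cut $P=(S,U)$. For each match in $\partial P$, either delete its hot stream from $S$ or add its cold stream to $U$, choosing the stream of smaller rate. Afterwards $\Gamma_W(S)\subseteq U$. Hence
$$F^H_W\ge D(P)-\sum_{e\in M\cap\partial P}\kappa_e .$$
If $\lambda=0$, or if some match in $\partial P$ has $\kappa_e\ge\lambda$, then this bound for $P_0$ implies (3). Otherwise the bound for $P$ does. Cold cuts are symmetric.

*Constraints (2).* Fix $\tau$. For $t\le\tau$, let $W_t=[t,\tau+1]$ and let $S_t$ be an inclusion-minimal hot maximizer for $W_t$.

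We claim that $S_t\subseteq S_{t+1}$ for $t<\tau$. Write $S=S_t$ and $S'=S_{t+1}$. Then
$$\Gamma_{W_{t+1}}(S)\setminus\Gamma_{W_{t+1}}(S')\ \subseteq\ \Gamma_{W_t}(S)\setminus\Gamma_{W_t}(S\cap S'),$$
and therefore
$$\varphi_{W_{t+1}}(S\cup S')-\varphi_{W_{t+1}}(S')\ \ge\ \varphi_{W_t}(S)-\varphi_{W_t}(S\cap S').$$
If $S\not\subseteq S'$, the right side is positive by minimality. This contradicts the choice of $S'$ and proves the claim.

Mark the heat supplied by $S_t$ in interval $t$, for every $t\le\tau$. Marked heat consumed in an interval $t'\le\tau$ comes from $S_{t'}$, by the claim. Its amount is thus at most $\Delta_{t'}f(\Gamma_{W_{t'}}(S_{t'}))$. So at least $\sum_{t\le\tau}\Delta_tF^H_{W_t}$ units of heat from $S_\tau$ cross boundary $\tau$.

Symmetrically, at least $\sum_{t>\tau}\Delta_tF^C_{[\tau,t]}$ units cross that boundary into $T$, an inclusion-minimal cold maximizer for $[\tau,\tau+1]$.

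Exactly $R_\tau$ units cross the boundary. It therefore suffices to show that no match joins $S_\tau$ to $T$. Suppose otherwise, and let $A\subseteq S_\tau$ and $B\subseteq T$ be the nonempty sets of endpoints of such matches. Deleting $A$ from $S_\tau$ removes $B$ from its partners, so minimality gives $f(A)>f(B)$. The same argument for $T$ gives $f(B)>f(A)$, a contradiction. ∎

## Appendix B. Heat Exchange by Flow Rate

**Proof of Lemma 5.** Since $\kappa_e<4L2^{s_e}$, geometric summation gives $\sum_{v,g}2^{-g}u_{v,g}=O(\Lambda)$. If $\gamma_v<s_v$, then
$$f_v2^{-\gamma_v}\le4\sum_{g\le\gamma_v}2^{-g}u_{v,g}.$$
Together with $N=O(\Lambda)$, this proves the first claim.

Fix $g$, and put $x_v=u_{v,g}/(3\cdot2^g)$ for the visitors with $\gamma_v>g$. For a set $G$ of these visitors, consider the system
$$0\le\pi_v\le\lceil x_v\rceil,\qquad \sum_{v\in G\text{ active in }t}\pi_v\ \ge\ \Big\lfloor\sum_{v\in G\text{ active in }t}x_v\Big\rfloor\quad\text{for all }t.$$
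Its matrix has consecutive ones in each column, so it is totally unimodular. Since $x$ is feasible, linear programming finds an integral solution of total size at most $\sum_{v\in G}x_v$.

Solve this system for all these visitors together, and also for each level separately. Take the coordinatewise maximum. Then raise $\pi_v$ to $\lceil x_v\rceil$ whenever $g\ge2\gamma_v-s_v$. For a given $v$, this last step concerns at most $s_v-\gamma_v$ hubs. So there are $O(\Lambda)$ ports, and (a) and (b) hold.

For (c), the capacity is at most
$$\sum_{g<\gamma_v}(u_{v,g}+3\cdot2^g)\le f_v/4+3\cdot2^{s_v}\le f_v/2.\qquad∎$$

**Proof of Lemma 6.** Call the streams of $Q$ and the active hot streams of level at most $b$ *allowed*. Give stream $v$ capacity $f_v$ and pair $e$ capacity $4\kappa_ey_e$. By the max-flow min-cut theorem, some flow between allowed streams leaves exactly $d$ units of allowed hot rate unmatched. Aggregate this flow by levels and call it $Z$. We transform $Z$ into the sweep, one hub at a time.

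For $g<a$, let $B_{a,g}$ be a sum over the allowed streams of level $a$. Stream $v$ contributes $f_v$ if $\gamma_v\le g$, and $u_{v,g}$ otherwise. Let $Y_{a,g}$ be the total load that the sweep gives level $a$ at hubs below $g$. At the start of hub $g$ we maintain the following invariant.

> **(I)** $Z$ is a flow among levels at least $g$. It uses at most the remaining amount $\sum\rho_v$ of each level. For $g\le g'<a$, its flow between level $a$ and levels at most $g'$ is at most $(B_{a,g'}-Y_{a,g})^+$.

The invariant holds initially. Let $\Phi$ be the hot excess below $g$, plus the remaining hot amount at levels $g,\dots,b$ that $Z$ leaves unmatched. Initially $\Phi=d$. After hub $b$, $\Phi=E_b$.

*Offers.* Consider hub $g\le b$. Let $z_a$ be the flow of $Z$ between levels $g$ and $a$. Let $\ell_a$ and $o_a$ be the total load and total offer of level $a$ at this hub. Let $z_\infty$ be the unmatched amount of level $g$, and put $\ell_\infty=\xi_g$. Both $z$ and $\ell$ sum to $X_g$.

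By (I), with both sums taken over level $a$,
$$z_a\le\sum_{\gamma_v\le g}\rho_v+\sum_{v\text{ allowed},\ \gamma_v>g}u_{v,g}.$$
Lemma 5(a) now gives
$$z_a\le o_a+\beta_{a,g},\qquad \sum_{a<\infty}z_a\le\sum_{a<\infty}o_a+\beta_g,$$
with $\beta_{a,g}=\beta_g=3\cdot2^g$. By Lemma 5(b), we may take $\beta_{a,g}=0$ if every active stream of level $a$ has $g\ge2\gamma_v-a$. We may take $\beta_g=0$ if every allowed visitor has $\gamma_v\le g$.

*Exchange.* Replace $z$ by $\ell$. View this as moving divisible units from levels $a$ with $z_a>\ell_a$ to levels $a'$ with $\ell_{a'}>z_{a'}$.

A finite level $a'$ makes room by giving up $\ell_{a'}-z_{a'}$ units. It gives up its flow to the lowest partner levels above $g$ first, and its unmatched amount last. Each flow of $a'$ bounded in (I) therefore falls by $\ell_{a'}-z_{a'}$ or becomes zero. This restores (I) for $a'$.

Suppose that a displaced unit had partner level $a''$ and that $a$ is finite. Rematch it between $a''$ and $a$, unless $a<\min\{a',a''\}$. This respects (I) for $a$, which lost the same amount at hub $g$. It respects (I) for $a''$, because $a>a''$ or $a>a'$.

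*Change of $\Phi$.* A unit with $a>a'$ does not increase $\Phi$. Either it is rematched, or an unmatched unit disappears or moves to a higher level of the same side.

A unit with $a<a'$ comes from a level whose offers were fully used. So level $a$ has at most $\beta_{a,g}$ such units. Each creates at most one unmatched unit at level $a$ and one on the other side. The latter lies at level $g$ if $a'=\infty$, and at a level $a''>a$ otherwise. Hence the unit increases $\Phi$ by at most one, and only if $a\le b$, or if $a'=\infty$ and $g$ is hot. Units with $a'=\infty$ exist only when all offers are fully used, so they total at most $\beta_g$. Therefore
$$E_b\le d+\sum_{\text{hot }g\le b}\beta_g+\sum_{g<a\le b}\beta_{a,g}.$$

In general the error is at most $\sum_{g\le b}3\cdot2^g(1+b-g)\le12\cdot2^b$, which proves (a).

Under the hypothesis of (b), $\beta_g=0$ for hot $g\ge p$. Also $\beta_{a,g}=0$ for $a\le b$ unless $g<a<2p-g$. The error is then at most $\sum_{g<p}3\cdot2^g(1+2(p-g))\le15\cdot2^p$. ∎

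**Proof of Lemma 7.** Lemma 5 bounds the number of events. Hubs below the scale of an event do not read the changed datum.

Compare the runs before and after an event, with state vector $(\rho,\xi)$. Collecting the residents adds coordinates together. Scanning a visitor maps $(\xi_g,\rho_v)$ to one of
$$\big((\xi_g-\rho_v)^+,\ (\rho_v-\xi_g)^+\big),\qquad \big((\xi_g-o)^+,\ \rho_v-\min\{\xi_g,o\}\big),$$
where $o$ is a port offer. None of these maps increases distances in the 1-norm.

A step of scale $g$ creates distance at most $2^g$. A port event changes one offer by $3\cdot2^g$ and creates distance at most $6\cdot2^g$. The loads of a hub are the differences of $\rho$ before and after it, so they change by at most $12\cdot2^g$ in total. Each event thus contributes at most $\sum_{g'\ge g}18\cdot2^{g-g'}\le36$ to the stated sum. ∎

**Proof of Lemma 8.** (a) The first stay of $v$ has weight at most $2^{s_v-\gamma_v}$. Suppose that the home later changes from $h$ to $h'$, and put $g=\min\{h,h'\}$. Then $\theta f_v$ lies between the old and new values of $\sum_{g'\le g}\ell_{v,g'}$, and the new stay has weight at most $2^{s_v-g}$.

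For a uniformly random $\theta$, the expected weight of these later stays is at most
$$\sum_{v,g}2^{s_v-g}\,\frac4{f_v}\sum_{g'\le g}\operatorname{Var}\ell_{v,g'}=O(\Lambda).$$
Only polynomially many values of $\theta$ give different homes. Choose the best one.

(b) The relative order of two continuing stays is fixed. So when a pointer changes, either the stay of its old target ends or the stay of its new target begins. Charge the change to that stay, and let $h$ and $s$ be its home and level.

The stay is the target of at most $(s-h)^2=O(2^{s-h})$ first pointers. The streams whose next pointers reach it have homes at least $h$. Their levels are distinct and at most $s$. Their weights therefore total at most $2^{s-h+1}$. Now apply (a).

(c) The stream $\operatorname{first}(g,p)$ equals $v$ or precedes it. Let $w$ be any stream from $\operatorname{first}(g,p)$ up to, but excluding, $v$. Then $h_v\le h_w<g$.

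Suppose that $s_w>s_v$. Then both streams visit hub $h_w$, where $v$ is scanned first and offers all of $\rho_v$. Since $w$ has positive load there, $v$ is exhausted before hub $g$, a contradiction.

Hence $s_w\le s_v$, and $\operatorname{next}(w)$ cannot skip $v$. Levels do not decrease along next pointers. ∎

## Appendix C. Slots and Expander Graphs

We use two observations.

**Lazy rounding.** We have $\operatorname{Var}\langle x\rangle\le\operatorname{Var}x$. Indeed, the potential $|x-1-\langle x\rangle|$ equals 1 at both ends. A change of $x$ raises it by at most the size of that change. Each unit move of $\langle x\rangle$ lowers it by 1.

**One started stream per level.** At the beginning of hub $g$, call $v$ *started* if it has positive load at a hub in $[\gamma_v,g)$. Among the streams of one level with $\rho_v>0$, only the first in scan order can be started. This is because starting a stream exhausts all earlier streams of its level. An unstarted stream of level at least $g$ has $\rho_v\ge f_v/2$, by Lemma 5(c).

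**Proof of Lemma 9.** A remnant is started, by (4). So there is at most one remnant per level, and its load is at most $2^{g+1}$. This proves (c), and shows that the owners of the spill slots exist.

(a) Consider the load not covered by slots, before any discarding or scaling. A stream without an ordinary slot has load at most $2^{g+1}$. A resident with positive load and no slot must be started, so there is at most one. The visitor side has three contributions.

- A visitor with $h_v\ge g$, positive load and no slot offers more than $2^{g+1}$. Its offer is not fully used, so there is at most one such visitor.
- The spill slots cover all but $4\cdot2^g$ of $\Theta_g$.
- The buffer slots cover all but $19\cdot2^g$ of $\xi_g$.

Both totals therefore lie in $[X_g-25\cdot2^g,X_g]$. An idle hub has $X_g\le25\cdot2^g$ and discards at most 25 slots. It has no buffer slot, since a buffer slot forces $X_g\ge18\cdot2^g$ and hence a resident slot. At a live hub both totals are at least $2^g$, so the scaling factor is at least $1/26$. Loads before scaling lie in $[2^g,3\cdot2^g]$.

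(b) The number of main slots is at most $f_v/2^{h_v}$. At each hub $g$, the ordinary slots of $v$ miss at most $25\cdot2^g$ of $\ell_{v,g}$. By (4), the main slots carry at least $f_v/4-50\cdot2^{s_v}\ge f_v/8$.

*Number of slots.* Lemma 7 and lazy rounding bound the changes in the numbers of ordinary and buffer slots. The number of renewals is at most the sum of $V_g/2^g$ over hubs and boundaries. This is $O(\Lambda)$, because each stream switches twice.

The contribution of $v$ to $\Theta_g$ is $\ell_{v,g}$ if $h_v<g$ and $v$ has no ordinary slot at $g$, and zero otherwise. A change of this condition alters the contribution by at most $2^{g+1}$. Such a change requires a change in the slot count of $v$, or the beginning or end of a stay with $h_v<g<s_v$. Lemmas 7 and 8(a) thus give $\sum_g2^{-g}\operatorname{Var}\Theta_g=O(\Lambda)$. Lemma 8(b) bounds the changes of spill owners.

Finally, a hub changes between live and idle only when one of its slot counts changes. At most 25 further slots are then discarded or restored. ∎

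**Proof of Lemma 10.** By Lemma 9(a), the numbers of slots on the two sides are within a factor 78 of each other. Let $M$ be the larger number. We maintain a power of four $z$ with $M\le z\le16M$. Each side has $z$ *positions*, and each slot has between 1 and $16\cdot78=1248$ of them.

When the hub becomes live, or the condition on $z$ fails, choose $z\in[2M,8M)$ and assign all positions afresh. Either all slots are new, or $M$ has doubled or halved since the previous assignment. So the cost $O(M)$ can be charged to slot changes.

At other boundaries, new slots first inherit the positions of deleted slots. Each further new slot takes one position from a slot that has at least two. Each further deleted slot passes its positions to slots below the limit. The bounds on $z$ make this possible, and each slot change moves $O(1)$ positions.

Divide each slot load equally among its positions. The position loads are then within a factor $\eta=78\cdot1248$ of each other.

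Take a regular graph on $z$ vertices, of constant degree, whose nontrivial normalized eigenvalues are at most $1/\eta$ in absolute value. Since $z$ is a square, a fixed power of the Margulis–Gabber–Galil graph will do (Hoory et al., 2006, Section 8). By the expander mixing lemma, vertex sets $A,B$ with no edge between them satisfy
$$\eta^2|A||B|\le(z-|A|)(z-|B|).\tag{5}$$
Join a hot and a cold position when the corresponding vertices are adjacent. Join two slots when some of their positions are joined.

Suppose that the required flow does not exist. By Hall's condition, there are sets $A$ of hot and $B$ of cold positions, with no edge between them, such that $A$ has more load than the complement of $B$. The totals agree, so $B$ has more load than the complement of $A$. Hence $\eta|A|>z-|B|$ and $\eta|B|>z-|A|$. This contradicts (5). ∎

## Appendix D. Small Excesses

**Proof of Lemma 11.** While a block exists, its counter is below $\varepsilon$. So all unit events of scale $g\le b$ since its creation have $g<p$, and their values $2^g$ total at most $\varepsilon2^p$. By Lemma 7, $\Psi_b$ has changed by at most $6\varepsilon2^p\le2^p$. This proves (a).

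Suppose that an event of scale $g$ dissolves a block with $p\le a$. Let $a_0$ be the lowest level of one of its two parts. Below $g$, the values of $\Psi$ are unchanged. From $g$ onwards, they rise by at most $6\cdot2^g$. So $\Psi\le135\cdot2^{a_0}$ throughout the part, and the new block starting at $a_0+1$ has scale at most $a_0+1$. The singleton $\{a_0\}$ has scale at most $a_0$, since $\Psi_{a_0}\le50\cdot2^{a_0}$. Absorption also preserves $p\le a$.

After step 3, the scale of each block exceeds the lowest level of the block below it, and hence exceeds that block's scale. So $[p,b]$ meets only the levels of the block itself and of its predecessor. This proves (b).

By (b), an event adds at most $\omega(2+\sum_{p>g}2^{g-p})\le3\omega$ to all counters together. The events have total weight $O(\Lambda)$. Each dissolution uses up at least $\varepsilon$ of counter value and creates at most four blocks. So $O(\Lambda)$ blocks are created.

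For (c), a stream with $p\le\gamma_v\le s_v\le b$ cannot switch inside the life, because that would add 1 to the counter. It is therefore active throughout. By Lemma 9(b) it has a main slot, which lies at a live hub in $[p,b]$. ∎

**Proof of Lemma 12.** Rank the lives of the type 3 blocks by scale. For each interval, add nine dummy lives consisting of that interval alone, with distinct ranks above all scales. Overlapping lives have distinct ranks.

Cut each real life $I$, from left to right, into maximal ranges that lie in at least nine higher lives. The dummies make this possible. They do not contain any range of two or more intervals, so the stated property holds.

It remains to count the ranges. Write $J^+$ for a range $J$ extended by one interval to the right. If $J$ is not the last range of $I$, then $J^+$ lies in fewer than nine lives higher than $I$. So some higher life contains $J$ and ends with $J$. Call it the *witness* of $J$.

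Divide the non-last ranges of $I$ into groups of ten consecutive ranges $J_0,\dots,J_9$, with fewer than ten left over. The witnesses of $J_1,\dots,J_9$ are distinct, so they cannot all contain $J_0^+$. Hence the witness $I'$ of some $J_i$ starts inside $I$, and
$$J_i^+\subseteq I'^+\subseteq I .$$
Charge the group to $I'$.

Fewer than nine lives above $I$ contain $I'^+$. So only the nine highest lives containing $I'^+$ can charge $I'$, and each does so at most once. There are $O(\Lambda+k)$ lives, and hence $O(\Lambda)$ ranges. ∎

## Appendix E. Match Selection

**Proof of Lemma 13.** Map each access scale $p$ to the least live hub $g\ge p$. By Lemma 11(b,c), this hub exists, and at most three access scales of a side map to it. Every live hub has slots on both sides. So a slot occurs in (H3) for at most $3K$ scales, and at most $3K$ scales find fewer than $K$ slots. In particular, every slot has $O(1)$ holders.

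We count how often a holder–slot pair is created.

- Under (H1), this happens when a slot is created, a stay begins, or a next pointer changes. Lemmas 8 and 9 give $O(\Lambda)$ pairs.
- Under (H2), each slot change creates $O(K^2)$ pairs.
- Under (H3), at most $K$ pairs arise when $p$ becomes an access scale or $\operatorname{first}(p)$ changes. Lemmas 8, 9 and 11 bound these occasions. Otherwise the set of slots for $p$ changes only by losing a deleted slot or gaining a new one. Each such slot concerns at most $3K$ scales.
- Under (H4), there are $O(K)$ pairs per interval.

Each new holder–slot pair, and each new edge from Lemma 10, creates $O(1)$ links (L1). Rule (L2) creates $O(K)$ links per interval.

Links (L3) and (L4) change only when a first pointer, a block outlet or $o(g)$ changes. Lemmas 8, 11 and 12 bound the first two causes. The stream $o(g)$ changes only when some stream gains or loses eligibility for $g$. When $v$ switches, this concerns its ports and at most $s_v-\gamma_v$ other hubs. When its home moves from $h$ to $h'$, it concerns at most $|h-h'|\le s_v-\min\{h,h'\}$ hubs. By Lemmas 5 and 8(a), the total is $O(\Lambda)$. ∎

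**Proof of Lemma 14.** We distribute the load of each slot among its holders, and we also put rates directly on links (L2)–(L4). Any distribution among holders can be realized on links (L1), by splitting the flow of Lemma 10 proportionally.

Initially each slot load belongs to its owner. A *request* is a part of a stream's rate that has not yet been placed. A *surplus* is an amount that a stream has received and must give away. We use three moves, each of which has a scale $p$.

**Move A (pass a request).** Let $v$ satisfy Lemma 8(c) for $(g,p)$. Each stream before $v$ on the path hands the requested amount to its successor, proportionally from its main slots. Rule (H1) permits this. The request passes from $v$ to $\operatorname{first}(g,p)$.

**Move B (remove a request).** Suppose that $v$ owns a slot of scale at least $p$. Then $v$ takes $1/K$ of its request from each of the next $K$ slots. If instead $v=\operatorname{first}(p)$ for an access scale $p$, it uses the slots from (H3).

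Each affected owner recovers the same amount from the slot $K$ places further on, and so forth. When the required slot does not exist, the amount is exchanged with the opposite fresh buffer through (L2).

**Move C (remove a surplus).** Suppose that $h_v\ge p$. Then $v$ releases its surplus proportionally from its main slots. The amount released from a slot is taken in equal parts by the owners of the next $K$ slots.

Each of these owners releases the same amount of its own slot to the owner $K$ places further on, and so forth. When that owner does not exist, the fresh buffer takes the amount under (H4).

All three moves preserve the total rate of every intermediate stream and slot buffer. We apply them in four situations.

1. *Spill slots of a live hub $g$.* The owner of the $i$-th spill slot has a surplus of $2^{g+1}$, the load before scaling. By Lemma 9(c), Move A with $(g,g+i)$ passes the $i$-th segment of remnant loads to this owner. Request and surplus cancel.

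2. *Other requests at a live hub $g$.* These are loads not covered by slots, and amounts removed by scaling from slots with real owners. They total at most $25\cdot2^g$ on each side. A stream that owns a slot of scale at least $g$ uses Move B. Any other requesting stream has $h_v<g$ and positive load at $g$. It uses Move A to reach $\operatorname{first}(g)$, which then uses Move B. All these moves have scale $g$.

3. *Visitor loads at an idle hub $g$.* Here $X_g\le25\cdot2^g$. If $X_g>0$, it belongs to a single started resident $w$, and $h_w<g$ by (4). Move A passes $X_g-\xi_g$ to $\operatorname{first}(g)$ of the resident side. Visitors with $h_v<g$ pass their loads to $\operatorname{first}(g)$ of their side, and the two first streams exchange that amount through (L3). Visitors with $h_v\ge g$ use Move B. Their total load is exchanged through (L3) with $o(g)$, which removes its surplus by Move C. All these moves have scale $g$.

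4. *The excess of an idle hub $g$.* If $\xi_g>0$, then the block containing $g$ on the resident side has a finite scale $p\le g$. If $h_w\ge p$, the resident $w$ uses Move B. Otherwise Move A passes $\xi_g$ to $\operatorname{first}(p)$. In a block of type 1, this stream uses Move B. In a block of type 2 or 3, it exchanges the amount with the outlet. An outlet of type 2 has home at least $p$ and uses Move C. All these moves have scale $p$.

This places every request. In situation 4, a block handles at most $\Psi_b\le129\cdot2^p$. Slot buffers keep their initial loads. So the bounds on buffers hold.

It remains to check that no owner gives away more than its slot contains. For a given scale $p$, the moves total at most $2\cdot2^p$ in situation 1, at most $100\cdot2^p$ in situations 2 and 3, and at most $516\cdot2^p$ in situation 4. Hence all moves of scale at most $g$ total at most $2^{11}\cdot2^g$.

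Move B and the forwarding part of Move C use only slots whose scale is at least that of the move. They take at most $1/K$ of the amount from any one slot. A slot of scale $g$ thus loses at most $2^{11}2^g/K=2^g/64$, which is less than half its load.

Move A and the first step of Move C use the main slots of $v$ only at scales at most $s_v$. By Lemma 9(b), they take a fraction of at most
$$\frac{2^{11}2^{s_v}}{f_v/8}\le\frac{2^{14}}L=\frac12$$
from each such slot. All shares are therefore nonnegative. ∎

**Proof of Lemma 15.** Let $W=[t_0,t_1]$, and evaluate all sweep quantities in $t_0$. Let $A$ be the sum of $2^g$ over the cold slot buffers whose lives contain $W$, where $g$ is the scale of the buffer. Let $s$ be their largest scale. Let $p$ be the largest scale of a hot type 3 block whose life contains $W$. A missing maximum is $-\infty$, and $2^{-\infty}=0$.

By Lemmas 11 and 12, the cold block buffers whose lives contain $W$ have distinct scales of at most $p-9$. By Lemma 14, their total rate is at most $258\cdot2^{p-9}\le2^p$. No fresh buffer lives throughout $W$. So it suffices to make the right-hand side of (3) at least $A+2^p$.

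*The cut $P_0$.* If $A=0$, take $P_0=(\emptyset,\emptyset)$. Otherwise, let $V$ be the sum of $V_s$ over the inner boundaries of $W$. At least $V/2^s-1$ renewals occur at hub $s$ at these boundaries. Each removes a slot that was present in $t_0$, since the oldest slot is removed and some slot survives all of $W$. At most $\xi_s/2^s-17$ such slots were present. Hence
$$A\le E_s-16\cdot2^s-V .$$

Apply Lemma 6(a) with $b=s$ and all active cold streams, and compute a maximizing pair $(S,U)$ by a minimum cut. Delete from $S$ the streams that do not span $W$, and call the result $P_0$.

The deleted streams switch at inner boundaries of $W$. So do the cold streams that meet $W$ but are not active in $t_0$. The quantity $V$ covers both resulting losses. With $c_0=\sum_{e\in\partial P_0}\kappa_ey_e$, we obtain
$$D(P_0)-4c_0\ \ge\ E_s-15\cdot2^s-V\ \ge\ A+2^s.\tag{6}$$
The outer inequality also holds when $A=0$. If $p\le s$, then $P=P_0$ finishes the proof.

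*The cut $P$.* Suppose that $p>s$. Let $b$ be the top level of the block of scale $p$, and let $Q$ be the set of cold streams spanning its life. The block has type 3, so Lemma 6(b) applies. Since $A\le E_{p-1}$ and $\Psi_{p-1}\le25\cdot2^p$, Lemma 11(a) gives
$$E_b\ge E_{p-1}+\Psi_b-\Psi_{p-1}\ge A+38\cdot2^p .$$

Take a maximizing pair $(S,U)$ in Lemma 6, and delete from $S$ the streams that do not span $W$. Call the result $P$. The deleted streams stop inside the life of the block, through unit events of scale at most $b$. The counter bound shows that their total rate is at most $\varepsilon2^p$.

Let $c$ be the sum of $\kappa_ey_e$ over the pairs in $\partial P$ whose cold stream is in $Q$. Then
$$D(P)-4c\ \ge\ A+22\cdot2^p.\tag{7}$$

Every other pair in $\partial P$ has $s_e\le b$, and its cold stream switches inside the life. The counter includes its pair event. So these pairs satisfy $\sum y_e\min\{1,2^{s_e-p}\}\le\varepsilon$. Moreover,
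$$\min\{\kappa_e,\lambda\}\le(\lambda+4L2^p)\min\{1,2^{s_e-p}\}.$$
Their total contribution to the last sum in (3) is therefore at most $\varepsilon\lambda+2^p$.

Put $G=\max\{D(P_0),D(P)\}-A$. By (6) and (7), $G$ is at least each of $4c_0$, $4c$, $\lambda$ and $22\cdot2^p$. The right-hand side of (3) is at least
$$A+G-c_0-c-\varepsilon\lambda-2^p\ \ge\ A+G/4-2^p\ \ge\ A+2^p.\qquad∎$$

**Proof of Theorem 4.** Suppose that Algorithm 3 finds no violated inequality. Direct exchanges between real streams stay within one interval. By Lemma 14, the packages contain all remaining heat. So $R_\tau$ equals the hot package heat in intervals up to $\tau$ minus the cold package heat in those intervals.

Fix $\tau<k$. Let $\alpha_\tau$ be the heat in intervals up to $\tau$ of the hot packages that end after $\tau$. Let $\alpha'_\tau$ be the heat in intervals after $\tau$ of the cold packages that start by $\tau$. Lemma 15 and the verified inequalities give
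$$\alpha_\tau\le\sum_{t\le\tau}\Delta_tF^H_{[t,\tau+1]},\qquad \alpha'_\tau\le\sum_{t>\tau}\Delta_tF^C_{[\tau,t]}.$$

The heat of the hot packages ending by $\tau$, minus the heat of the cold packages starting by $\tau$, equals $R_\tau-\alpha_\tau-\alpha'_\tau$. This is nonnegative by (2). For $\tau=k$, the two totals are equal.

Consequently, step 3 transfers all package heat, and it pairs a hot package only with cold packages that start no earlier than it ends. Heat never ascends, so the solution is feasible.

Each transfer finishes a package, and each package comes from one link. By Lemma 13, there are $O(\Lambda)$ matches.

The number of hubs is polynomial in the input size. There are $O(\Lambda)=O(N^2)$ events, slots and blocks. Each is processed by sweeps, linear programs or maximum flow computations on numbers of polynomial size. The running time is therefore polynomial. ∎

**Proof of Theorem 2.** By Lemma 1, it suffices to treat uniform instances. For $B=1,2,\dots,|H||C|$, run the ellipsoid method on the polytope given by (1)–(3) and $\sum_ey_e\le B$. Its inequalities have polynomial encoding length. So polynomially many separation calls suffice to decide whether it is empty (Grötschel et al., 1988).

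At each query point, check (1), (2) and the cost bound directly. If they hold, apply Theorem 4. This either supplies a separating inequality or gives a solution with $O(B)$ matches, in which case we stop.

If the polytope is nonempty, the method cannot certify emptiness, so some call must return a solution. By Theorem 3, this happens for some $B\le\mathrm{OPT}$. ∎
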